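# Quasi-Polynomial Approximation of Winning Probabilities in Noisy Elections with Almost-Constant Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplicative approximation of the probability that a candidate is among the winners of an election with independent random voters. Under every pure positional scoring rule other than plurality and veto this task is NP-hard, because it is hard to decide whether the probability is zero. We show that, for the pure almost-constant rules, slight noise removes this barrier. If each vote is independently replaced by a uniformly random ranking with inverse-polynomial probability, then the winning probability has a randomized approximation scheme that runs in quasi-polynomial time. The voters' distributions are otherwise arbitrary, the number of candidates is unbounded, and the probability may be exponentially small. More generally, the running time is quasi-polynomial in the size of the election and in a condition number of the instance. The proof rests on a multiplicative comparison between sums of bounded vectors with random signs and with Gaussian coefficients. For Mallows voters with any fixed dispersion in $(0,1)$, we obtain a quasi-polynomial scheme for rules such as $(2,\dots,2,1,0)$ and prove NP-hardness of approximation for rules such as $(2,1,0,\dots,0)$.

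## Introduction

An election often has to be assessed before the votes are known. Each voter is then described by a distribution over rankings, and the basic quantity is the probability that a given candidate wins. Computing it exactly is #P-hard for common voting rules, while sampling estimates it up to an additive error (Bachrach, Betzler, and Faliszewski 2010; Hazon et al. 2012). Additive estimates say nothing about rare outcomes. To compare two unlikely winners, or to condition on an upset, one needs a multiplicative guarantee.

Kenig and Kimelfeld (2019) initiated the study of such guarantees. They observed that a multiplicative approximation of the winning probability decides whether the candidate is a *possible winner*. That problem is NP-complete for every pure positional scoring rule except plurality and veto (Betzler and Dorn 2010; Baumeister and Rothe 2012). They therefore turned to the probability of *losing*. For random completions of partial votes, they approximated it under the *almost-constant* rules, which include $k$-approval, $k$-veto and $(2,1,\dots,1,0)$. Imber and Kimelfeld (2021) obtained similar results for random attendance.

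This leaves open how robust the obstacle is. The hardness argument uses voters who will certainly not cast certain ballots, and a forecast rarely has that certainty. Does the problem remain hard when every ballot has a small chance? The techniques for losing give no answer. Losing is a union of simple events, whereas winning is an intersection of one linear inequality per opponent.

The main contribution of this paper is a multiplicative approximation of the probability of *winning* for every pure almost-constant rule. It applies whenever tolerating a deficit of $t$ points multiplies the candidate's chance by at most $\kappa^t$. For $n$ independent voters and $m$ candidates, it runs in time quasi-polynomial in $nm\kappa$. Inverse-polynomial uniform noise makes $\kappa$ polynomial, whatever the underlying distributions are. The noisy problem is therefore not NP-hard, unless NP has randomized quasi-polynomial algorithms. The result is one of complexity: the exponent is large, and we do not obtain polynomial time. Ties count as wins throughout.

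Earlier methods need structure that is absent here. Multiplicative approximations for systems of inequalities are known for a fixed number of knapsack constraints (Dyer 2003; Morris and Sinclair 2004) and for matroid and flow constraints (Chen and Liu 2026). Under an almost-constant rule, the constraints can encode three-dimensional matching. Xia (2021) estimates probabilities of election events under noise asymptotically, for a fixed number of candidates. Our result can be read as a smoothed analysis of the kind advocated by Baumeister, Hogrebe, and Rothe (2020).

The algorithm penalizes the candidate's deficit and resamples one voter at a time. We analyze it by spectral independence (Anari, Liu, and Oveis Gharan 2020). Duplicating the variables, a classical device for correlation inequalities (Ginibre 1970), reduces the analysis to sums of vectors with random signs. The main technical step shows that the signs can be replaced by Gaussians at a quasi-polynomial *multiplicative* cost. Invariance principles for polytopes (Harsha, Klivans, and Meka 2012; Chernozhukov, Chetverikov, and Kato 2013) and Wasserstein central limit theorems (Eldan, Mikulincer, and Zhai 2020) make related replacements with additive error. We use the standard interpolation from that literature, with new estimates for its derivative. The geometric setting, vectors bounded in $\ell_2$ and errors measured in $\ell_\infty$, is that of Banaszczyk (1998).

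Finally, we consider Mallows voters with a fixed dispersion in $(0,1)$. Every ranking then has positive probability, so the possible-winner argument does not apply. We show that a pure almost-constant rule has a quasi-polynomial scheme if no score exceeds its most common score, and is NP-hard to approximate if two distinct scores do.

## Preliminaries

### Elections and Voting Rules

There are $m$ candidates and $n$ voters. A *positional scoring rule* $r$ specifies, for each $m$, a nonincreasing vector of $m$ natural numbers. A voter gives the $j$th number to the candidate it ranks $j$th. The *winners* are the candidates of maximum total score.

The rule is *pure* if each vector is obtained from the preceding one by inserting an entry. It is *almost constant* if, for a fixed $K$, all but at most $K$ entries of each vector are equal. For a rule with both properties and all large $m$, the vector consists of a *common score* and a fixed list of exceptional entries. In particular, any two scores differ by at most a constant $D\ge1$.

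The *voting outcome* of a ranking is the vector in $\mathbb Z^m$ of the scores that it gives to the candidates. There are at most $m^K$ outcomes, and any two are at Euclidean distance at most $D\sqrt{2K}$.

### Probabilistic Voting Profiles

A *probabilistic voting profile* consists of independent distributions $\pi_1,\dots,\pi_n$ over rankings. Let $X_i$ be the outcome of voter $i$, and let $X=\sum_iX_i$. We also write $\pi_i$ for the law of $X_i$. The *deficit* of a distinguished candidate $c$ is
$$\Delta(X)=\max_xX(x)-X(c).$$
We write $P_t=\Pr(\Delta\le t)$, so $P_0$ is the winning probability.

We assume that each $\pi_i$ is given as a table of rational outcome probabilities. This covers both models of Kenig and Kimelfeld (2019). For the Repeated Insertion Model, which includes Mallows, the table is computed by a dynamic program that tracks the positions of at most $K$ candidates. For uniform completions of partial orders, each entry is a ratio of counts of linear extensions and can be approximated multiplicatively in polynomial time. Relative errors $O(\epsilon/n)$ in the tables change each $P_t$ by a factor $1+O(\epsilon)$, which is harmless below.

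An *approximation scheme* returns a value within a factor $1\pm\epsilon$ of the target with probability at least $1-\delta$. It is an *FPRAS* if its time is polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. We omit such polynomial factors from running times.

### Tools

We write $|\cdot|$ for the Euclidean norm. A function $F$ is *$\beta$-Lipschitz* if $|F(x)-F(y)|\le\beta\|x-y\|_\infty$. The notation $\lesssim$ hides an absolute constant.

The *Glauber dynamics* of a distribution on a product space picks a uniformly random coordinate and resamples it conditioned on the others. We use the local-to-global theorem of Alev and Lau (2020) in its form for product spaces (see Feng et al. 2021).

**Theorem 1.** (Alev and Lau 2020) *Let $\mu$ have full support on a product of $n$ finite sets. Suppose that for $k=2,\dots,n$, after conditioning on any values of any $n-k$ coordinates, the other $k$ coordinates satisfy*
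$$\operatorname{Var}\Big(\sum_if_i(X_i)\Big)\le\big(1+(k-1)\gamma_k\big)\sum_i\operatorname{Var}f_i(X_i)$$
*for all real functions $f_i$, where $0\le\gamma_k<1$. Then the Glauber dynamics has spectral gap at least $\frac1n\prod_{k=2}^n(1-\gamma_k)$.*

**Theorem 2.** (Caffarelli 2000) *If $U:\mathbb R^d\to\mathbb R$ is convex, then the distribution with density proportional to $e^{-|y|^2/2-U(y)}$ is the image of the standard Gaussian under $\nabla\psi$, where $\psi$ is convex and $\nabla\psi$ does not increase Euclidean distances.*

We also use Gaussian integration by parts, the Gaussian Poincaré and concentration inequalities, and Prékopa's theorem that marginals of log-concave functions are log-concave.

## Main Result

The running time depends on how quickly the candidate's chance grows when a deficit is tolerated.

**Definition 1.** A profile is *$\kappa$-conditioned for $c$* if $P_t\le\kappa^tP_0$ for every integer $t\ge0$.

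**Theorem 3.** *Let $r$ be a pure almost-constant positional scoring rule. There is an approximation scheme that, given $c$, a number $\kappa\ge2$, and a profile of independent voters that is $\kappa$-conditioned for $c$, estimates the probability that $c$ is a winner in time $\exp\big((\log(nm\kappa))^{O(1)}\big)$.*

The hypothesis can be verified one voter at a time. For a ranking $\tau$ that gives $c$ less than the maximum score, let $\tau^\uparrow$ be obtained by moving $c$ up to the lowest position that carries the maximum score.

**Lemma 1.** *If $\pi_i(\tau^\uparrow)\ge\eta\,\pi_i(\tau)$ for all $i$ and all such $\tau$, where $\eta>0$, then the profile is $(1+nm/\eta)$-conditioned for $c$.*

*Proof.* In a complete profile with deficit $t\ge1$, some voter gives $c$ less than the maximum score. Replace the ranking $\tau$ of the first such voter by $\tau^\uparrow$. Candidate $c$ gains at least one point and nobody else gains, so the deficit becomes at most $t-1$. The probability of the profile is multiplied by at least $\eta$, and the map is at most $nm$-to-one. Hence $P_t-P_{t-1}\le(nm/\eta)P_{t-1}$. □

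**Corollary 1.** *Under every pure almost-constant rule, the probability that $c$ is a winner has an approximation scheme with time $\exp\big((\log(nm/\rho))^{O(1)}\big)$ in each of the following models of independent voters.*

1. *The voters have arbitrary distributions, and each vote is independently replaced by a uniformly random ranking with probability at least $\rho$.*
2. *Voter $i$ follows a Mallows model with any center and dispersion $\phi_i\le1$, where $\phi_i^{\,h}\ge\rho$ and $h$ is the number of positions with less than the maximum score.*
3. *The votes are uniform completions of partial orders, none of which places a candidate above $c$. Here $\rho=1$.*

*Proof.* We apply Lemma 1. In case 1, every outcome has probability at least $\rho m^{-K}$. All outcomes arise from equally many rankings, and we may spread the mass of each outcome evenly over its rankings without changing $P_t$. Then $\eta=\rho m^{-K}$ works. In case 2, $\tau^\uparrow$ is reached by at most $h$ adjacent swaps, each multiplying the probability by at least $\phi_i$. In case 3, $\tau^\uparrow$ is a completion whenever $\tau$ is. □

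Case 2 gives quasi-polynomial time for all of these rules when $\phi_i=e^{-O(1/m)}$. This is the scaling of the normalized Mallows model (Boehmer, Faliszewski, and Kraiczy 2023).

## Approximation Algorithm

The algorithm replaces the condition $\Delta=0$ by the weight $\theta^\Delta$ and gradually decreases $\theta$. It relies on the following theorem, which is not specific to elections. From here on, $L=1+\ln(2nd)$, where $d$ is the dimension.

**Theorem 4.** *Let $\pi_1,\dots,\pi_n$ be finitely supported distributions on $\mathbb R^d$, each with support of Euclidean diameter at most $R$. Let $F$ be convex and $\beta$-Lipschitz. The Glauber dynamics of*
$$\mu(x_1,\dots,x_n)\propto e^{-F(x_1+\dots+x_n)}\prod_i\pi_i(x_i)$$
*has spectral gap at least $\exp\big(-(\beta R+L)^{O(1)}\big)$.*

### Approximating the Probability of Winning

We first derive Theorem 3, using the standard product estimator (Jerrum, Valiant, and Vazirani 1986).

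*Proof of Theorem 3.* Put $M=2nD$, $J=\lceil M\ln(2\kappa)\rceil$ and $\theta_j=(1-1/M)^j$. Let $\mu_j$ be the distribution over tuples of outcomes proportional to $\theta_j^\Delta\prod_i\pi_i$. Since $\theta_0=1$, telescoping gives
$$P_0=\mu_J(\Delta=0)\cdot\prod_{j=0}^{J-1}\mathbb E_{\mu_j}\big[(1-1/M)^\Delta\big].\tag{1}$$

Each factor is the mean of a $[0,1]$-valued variable, and each is at least $1/2$. For the factors in the product, this holds because $\Delta\le M/2$. For the first factor, it follows from $\theta_J\le1/(2\kappa)$, which gives
$$\mathbb E\,\theta_J^\Delta\le\sum_{t\ge0}(2\kappa)^{-t}\kappa^tP_0=2P_0.$$
By Hoeffding's inequality, polynomially many samples estimate every factor to relative error $\epsilon/(4J+4)$, with total failure probability at most $\delta/2$. The algorithm returns the product of these estimates.

It remains to sample from $\mu_j$. The function $\ln(1/\theta_j)\Delta$ is convex and $O(\log\kappa)$-Lipschitz, and $R$ is a constant. By Theorem 4, the inverse spectral gap is at most $\exp((\log(nm\kappa))^{O(1)})$. A step of the dynamics takes polynomial time, and its eigenvalues are nonnegative. The logarithm of the inverse of the smallest stationary probability is polynomial in the input length. We can therefore draw all samples within the stated time, with total variation error at most $\delta/2$ overall. □

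Since $\mu_J(\Delta=0)\ge1/2$, rejection also gives approximate samples of the voting outcomes conditioned on $c$ winning.

### Bounding the Spectral Gap

Let $s$ be uniform on $\{-1,1\}^n$, and let $g$ be a standard Gaussian vector. Theorem 4 rests on the following comparison, which we prove in the next section.

**Theorem 5.** *Let $A$ be a $d\times n$ matrix whose columns $v_i$ satisfy $|v_i|\le1$. Let $G$ be convex and $\beta$-Lipschitz, with $\beta\ge1$. For some $\mathcal E=O(\beta^5L^{11})$:*

1. $\mathbb E\,e^{-G(As)}\le e^{\mathcal E}\,\mathbb E\,e^{-G(Ag)}$.
2. *If $G$ is even, then also* $\mathbb E\,e^{-G(As)}\ge e^{-\mathcal E}\,\mathbb E\,e^{-G(Ag)}$.

**Lemma 2.** *In the setting of Theorem 5, let $G$ be even and let $\nu(s)\propto e^{-G(As)}$. Then $\mathbb E_\nu(u\cdot s)^2\le Q|u|^2$ for all $u\in\mathbb R^n$, where $Q=(\beta+L)^{O(1)}$.*

*Proof.* Let $|u|=1$. Apply part 1 of Theorem 5 to the columns $(v_i,u_i)$ and the convex function $(x,z)\mapsto G(x)-z$, after rescaling by $\sqrt2$. For some $\mathcal E'=O(\beta^5L^{11})$,
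$$\mathbb E\,e^{u\cdot s-G(As)}\le e^{\mathcal E'}\mathbb E\,e^{u\cdot g-G(Ag)}=e^{\mathcal E'+1/2}\,\mathbb E\,e^{-G(Ag+Au)}.$$
The function $y\mapsto\mathbb Ee^{-G(Ag+y)}$ is even and log-concave, so it is maximal at $0$. Part 2 now gives $\mathbb E_\nu e^{u\cdot s}\le e^{\mathcal E+\mathcal E'+1/2}$. The same holds for $-u$. Thus $|u\cdot s|$ exceeds $\mathcal E+\mathcal E'+1/2+t$ with probability at most $2e^{-t}$, and the claim follows. □

*Proof of Theorem 4.* Conditioning on some coordinates only translates $F$. The following two bounds therefore apply to every conditional distribution in Theorem 1.

Draw independent samples $(X_i)$ and $(X'_i)$ from $\mu$, and condition on all the unordered pairs $\{X_i,X'_i\}=\{p_i,q_i\}$. Let $s_i=1$ if $X_i=p_i$ and $s_i=-1$ otherwise, using a fair sign when $p_i=q_i$. Put
$$v_i=\frac{p_i-q_i}2,\qquad z=\sum_i\frac{p_i+q_i}2.$$
The totals of the two samples are $z\pm\sum_is_iv_i$, and the product of their prior probabilities does not depend on $s$. So the conditional law of $s$ is proportional to $e^{-G(\sum_is_iv_i)}$, where
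$$G(y)=F(z+y)+F(z-y)$$
is even, convex and $2\beta$-Lipschitz. After rescaling, Lemma 2 applies with $1\le Q=(\beta R+L)^{O(1)}$. Taking $u_i=f_i(p_i)-f_i(q_i)$ and averaging over the pairs gives
$$\operatorname{Var}\Big(\sum_if_i(X_i)\Big)=\tfrac12\mathbb E(u\cdot s)^2\le\tfrac Q2\mathbb E|u|^2=Q\sum_i\operatorname{Var}f_i(X_i).$$
Hence we may take $\gamma_k=Q/k$ when $k\ge2Q$.

For smaller $k$, note that the law of $X_i$ given the other coordinates is within a factor $e^{\pm\beta R}$ of $\pi_i$. The joint law of two coordinates is therefore at least $e^{-2\beta R}$ times the product of their marginals. Functions of two different coordinates thus have correlation at most $1-e^{-2\beta R}$, and we may take $\gamma_k=1-e^{-2\beta R}$.

By Theorem 1, the gap is at least $n^{-1-2Q}e^{-4\beta RQ}$. □

## Comparing Signs with Gaussians

We now prove Theorem 5. Let $V=\sum_iv_iv_i^{\mathsf T}$, and let $\sigma\ge1$ be a parameter that we fix at the end. For $t\in[0,1]$ and a standard Gaussian $\xi\in\mathbb R^d$, define
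$$\Gamma_t=\sigma^2I+tV,\qquad W_t(x)=\mathbb E\,e^{-G(x+\Gamma_t^{1/2}\xi)},\qquad Z_t(y)=\mathbb E\,W_t\big(y+\sqrt{1-t}\,As\big).$$
Apart from the added noise $\sigma\xi$, the values $Z_0(0)$ and $Z_1(0)$ are the two expectations in Theorem 5. With $k_t=\min(1/t,n)$, we have
$$V\preceq k_t\Gamma_t,\qquad\int_0^1k_t\,dt\le L.\tag{2}$$

### Derivatives of the Smoothed Weight

Fix $t$ and drop it from the notation. Put
$$\Phi=\ln W,\qquad H=-\nabla^2\Phi,\qquad\widetilde H=H+\tfrac1d\Gamma^{-1},\qquad\|z\|_*=|\Gamma^{-1/2}z|.$$
The function $\Phi$ is smooth and $\beta$-Lipschitz, so $\|\nabla\Phi\|_1\le\beta$.

**Lemma 3.** *There is $\lambda$ with $1\le\lambda\lesssim\sqrt L$, independent of $\sigma$ and $t$, such that at every point:*

1. $0\preceq H\preceq\Gamma^{-1}$.
2. $\operatorname{tr}(\widetilde H\Gamma^{1/2})\lesssim\beta\sqrt L$.
3. $|\nabla^3\Phi[w,w,z]|\le\lambda\|z\|_*\,\widetilde H[w,w]$ *for all $w,z$.*

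*Proof.* Fix $x$. Let $Y$ have density proportional to $e^{-|y|^2/2-G(x+\Gamma^{1/2}y)}$, and let $\bar Y=Y-\mathbb EY$. A change of variables gives
$$\Phi(x+\Gamma^{1/2}z)-\Phi(x)=\ln\mathbb Ee^{z\cdot Y}-|z|^2/2.\tag{3}$$
In particular, $\Gamma^{1/2}H\Gamma^{1/2}=I-\operatorname{Cov}Y$.

By Theorem 2 we can write $\bar Y=\xi-N(\xi)$, where $N=\nabla\chi$ for some function $\chi$, $\mathbb EN=0$, and $M=\nabla^2\chi$ satisfies $0\preceq M\preceq I$ almost everywhere. We use subscripts for components along unit vectors. Both $\bar Y_w$ and $N_w$ are centered functions of $\xi$ with Euclidean Lipschitz constant at most $1$, so they are sub-Gaussian with variance parameter $1$. This proves part 1.

Integration by parts under the law of $Y$ gives $\mathbb E[(Y+\Gamma^{1/2}\nabla G)\bar Y^{\mathsf T}]=I$, with $\nabla G$ evaluated at $x+\Gamma^{1/2}Y$. Thus $H\Gamma^{1/2}=\mathbb E[\nabla G\,\bar Y^{\mathsf T}]$, and
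$$\operatorname{tr}(H\Gamma^{1/2})\le\beta\,\mathbb E\|\bar Y\|_\infty\le\beta\sqrt{2\ln(2d)}.$$
The additional term in $\widetilde H$ contributes at most $1$. This proves part 2.

For part 3, let $w,z$ be unit vectors and put $\vartheta=1-\mathbb E\bar Y_w^2$. By (3) and homogeneity, it suffices to show
$$|\mathbb E\,\bar Y_w^2\bar Y_z|\lesssim\sqrt L\,(\vartheta+1/d).\tag{4}$$
Gaussian integration by parts gives $\vartheta=2\mathbb EM_{ww}-\mathbb EN_w^2$. Together with the Poincaré inequality and $M^2\preceq M$, this yields
$$\mathbb EN_w^2\le\mathbb E|Mw|^2\le\mathbb EM_{ww}\le\vartheta.\tag{5}$$
Further integrations by parts give
$$\mathbb E[\xi_w^2\bar Y_z]=-\mathbb E[(\xi_w^2-1)N_z]=-\mathbb E[M_{ww}\xi_z],$$
$$\mathbb E[\xi_wN_w\bar Y_z]=\mathbb E[M_{ww}\bar Y_z]-\mathbb E[N_wM_{wz}].$$
In the first line, the last two expressions both equal $-\mathbb E\,\partial_w^2\partial_z\chi$ when $\chi$ is smooth, and the general case follows by mollification. Expanding $\bar Y_w^2=(\xi_w-N_w)^2$, we obtain
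$$\mathbb E\,\bar Y_w^2\bar Y_z=2\mathbb E[N_wM_{wz}]-\mathbb E[M_{ww}\xi_z]-2\mathbb E[M_{ww}\bar Y_z]+\mathbb E[N_w^2\bar Y_z].$$
By (5) and Cauchy–Schwarz, the first term is at most $2\vartheta$ in absolute value. Each other expectation has the form $\mathbb E[q\zeta]$, where $q\ge0$, $\mathbb Eq\le\vartheta$, $\mathbb Eq^2\lesssim1$, and $\zeta$ is sub-Gaussian with parameter $1$. Splitting at $|\zeta|=a$ and using Hölder's inequality bounds its absolute value by $a\vartheta+O(e^{-a^2/8})$. Taking $a=\sqrt{8L}$ proves (4). □

From now on we assume $\sigma\ge2\lambda$. Define
$$h_i(x)=\max_{|\tau|\le2}H(x+\tau v_i)[v_i,v_i],\qquad T_i(x)=\max_{|\tau|\le2}\big|\nabla^3\Phi(x+\tau v_i)[v_i,v_i,v_i]\big|.$$
Both are at most $1$, by Lemma 3 and $\|v_i\|_*\le1/\sigma$.

Let $\Pi_a$ be the projection onto the eigenspaces of $\Gamma$ with eigenvalues in $[4^a,4^{a+1})$. The spectrum lies in $[\sigma^2,\sigma^2+n]$, so only $B\lesssim L$ of these projections are nonzero. Write $v_i^a=\Pi_av_i$, and note that $\|v_i^a\|_*\le2^{-a}$.

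**Lemma 4.** *For every $x$, $\ \sum_i\big(h_i(x)^2+T_i(x)\big)\lesssim k_t\beta L^2$.*

*Proof.* Part 3 of Lemma 3 bounds the derivative of $\ln\widetilde H[w,w]$ in direction $z$ by $\lambda\|z\|_*$. Since $\sigma\ge2\lambda$,
$$\widetilde H(x+\tau v_i)\preceq e\,\widetilde H(x)\qquad\text{for }|\tau|\le2.\tag{6}$$
In the rest of the proof, $\widetilde H$ is evaluated at $x$, and $\|w\|^2$ denotes $\widetilde H[w,w]$.

By (6), $h_i\le e|\widetilde Hv_i|$. Using (2) and $\widetilde H\preceq2\Gamma^{-1}$,
$$\sum_ih_i^2\lesssim\operatorname{tr}(\widetilde HV\widetilde H)\le k_t\operatorname{tr}(\widetilde H\Gamma\widetilde H)\le2k_t\operatorname{tr}\widetilde H\lesssim k_t\beta\sqrt L.$$

For fixed $z$, the form $\nabla^3\Phi[\cdot,\cdot,z]$ is symmetric. Lemma 3 and (6) therefore give
$$\big|\nabla^3\Phi(x+\tau v_i)[w,w',z]\big|\le e\lambda\|z\|_*\|w\|\|w'\|.$$
Expand each of the three arguments $v_i$ as $\sum_av_i^a$. In each term, let a component with the largest index play the role of $z$. Summing the geometric series over that index gives
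$$T_i\lesssim\lambda\sum_{a,b}2^{-\max(a,b)}\|v_i^a\|\|v_i^b\|\le\lambda\Big(\sum_a2^{-a/2}\|v_i^a\|\Big)^2\le\lambda B\sum_a2^{-a}\|v_i^a\|^2.$$
By (2),
$$\sum_i\|v_i^a\|^2=\operatorname{tr}(\widetilde H\Pi_aV\Pi_a)\le k_t2^{a+1}\operatorname{tr}(\widetilde H\Pi_a\Gamma^{1/2}).$$
Hence $\sum_iT_i\lesssim\lambda Bk_t\operatorname{tr}(\widetilde H\Gamma^{1/2})\lesssim k_t\beta L^2$. □

### The Interpolation

Let $X=y+\sqrt{1-t}\,As$ and $b_i=v_i\cdot\nabla\Phi(X)$. We write $\langle\cdot\rangle$ for the expectation when $s$ is drawn with probability proportional to $W_t(X)$.

**Lemma 5.** *For an absolute constant $C$, all $y$ and all $t<1$,*
$$-Ck_t\beta L^2\ \le\ \partial_t\ln Z_t(y)\ \le\ Ck_t\beta L^2+C\Big\langle\sum_ib_i^4\Big\rangle.$$

*Proof.* Put $a=\sqrt{1-t}$. Since $\partial_tW=\frac12\sum_i\partial_{v_i}^2W$,
$$\partial_tZ_t(y)=\frac12\sum_i\mathbb E\Big[\partial_{v_i}^2W(X)-\frac{s_i}a\partial_{v_i}W(X)\Big].$$
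Fix $i$ and all signs except $s_i$, and let $f(\tau)=W(X-as_iv_i+\tau v_i)$. The average of the bracket over $s_i$ is $\mathcal D(f'')$, where
$$\mathcal D(p)=\frac{p(a)+p(-a)}2-\frac1{2a}\int_{-a}^ap.$$
For smooth $p$, the error formula of the trapezoid rule gives $\mathcal D(p)=a^2p''(\tau^*)/3$ for some $\tau^*\in[-a,a]$.

Let $b=(\ln f)'$ and $h=-b'$, so that $f''=(b^2-h)f$. Evaluate $h_i,T_i,b_i$ at the one of the two possible values of $X$ where $W$ is larger, and call that value of the weight $f^*$. On $[-a,a]$ we have
$$0\le h\le h_i,\qquad|h'|\le T_i,\qquad|b-b_i|\le2h_i,\qquad f\le e^{1/2}f^*.$$
The last inequality holds because $(\ln f)''\ge-1$.

Put $p=(b^2-h(0))f$. Then $|f''-p|\le T_if$, and direct differentiation gives
$$p''/f=b^4-\big(5h+h(0)\big)b^2+2h^2+h\,h(0)-2bh'.$$
By Young's inequality, the term $b^4$ absorbs the two possibly negative terms up to $O(h_i^2+T_i^{4/3})$. Since $h_i,T_i\le1$, it follows that
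$$-O(h_i^2+T_i)f^*\le\mathcal D(f'')\le O(b_i^4+h_i^2+T_i)f^*.$$
A nonnegative quantity evaluated at one value of $s_i$ is at most twice its average over $s_i$. Now average over the other signs, sum over $i$, divide by $Z_t(y)$, and apply Lemma 4. □

*Proof of Theorem 5.* Let $\mathcal E_0=C_0\beta L^3$ for a large absolute constant $C_0$, and set
$$\Lambda=\sqrt{8\mathcal E_0},\qquad\sigma=L\Lambda^3.$$
Then $\sigma\ge2\lambda$. Integrating the lower bound of Lemma 5 and using (2) gives
$$Z_t(y)\le e^{\mathcal E_0}Z_1(y)\qquad\text{for all }t\text{ and }y.\tag{7}$$

Now let $G$ be even and take $y=0$. We prove a reverse inequality by a continuity argument. Suppose that, at some $t<1$,
$$Z_t(0)\ge e^{-2\mathcal E_0}Z_1(0).\tag{8}$$
The function $Z_1$ is even and log-concave, so it is maximal at $0$. Thus (7) and (8) give $Z_t(z)\le e^{3\mathcal E_0}Z_t(0)$ for all $z$. Since $H\preceq\Gamma^{-1}$, we have $\Phi(X+z)\ge\Phi(X)+z\cdot\nabla\Phi(X)-\|z\|_*^2/2$. Therefore
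$$\big\langle e^{z\cdot\nabla\Phi(X)}\big\rangle\le e^{\|z\|_*^2/2}\frac{Z_t(z)}{Z_t(0)}\le e^{3\mathcal E_0+\|z\|_*^2/2}.$$
By the Chernoff bound, for each fixed $z$ the inequality
$$|z\cdot\nabla\Phi(X)|\le\Lambda\|z\|_*\tag{9}$$
fails with weighted probability at most $2e^{-\mathcal E_0}$.

Apply (9) to the $d$ standard basis vectors and the $nB$ vectors $v_i^a$. For large $C_0$, the total failure probability is at most $1/(n\beta^4)$. Since $|b_i|\le\beta$ always holds, failure contributes at most $1$ to $\langle\sum_ib_i^4\rangle$.

When all these inequalities hold, we have $|\nabla\Phi|^2\le\|\nabla\Phi\|_1\|\nabla\Phi\|_\infty\le\beta\Lambda/\sigma$. Using (2) again,
$$
\begin{aligned}
\sum_ib_i^4&\le B^3\sum_{a,i}(v_i^a\cdot\nabla\Phi)^4\le B^3\Lambda^2\sum_a4^{-a}\sum_i(v_i\cdot\Pi_a\nabla\Phi)^2\\
&\le4k_tB^3\Lambda^2|\nabla\Phi|^2\le\frac{4k_tB^3\beta\Lambda^3}{\sigma}\lesssim k_t\beta L^2.
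\end{aligned}
$$
So, wherever (8) holds, Lemma 5 gives $\partial_t\ln Z_t(0)\le C_1k_t\beta L^2$. The constant $C_1$ does not depend on $C_0$, because $\Lambda^3$ cancels against $\sigma$. We may thus assume $C_0\ge C_1$.

Let $[t^*,1]$ be the maximal interval ending at $1$ on which (8) holds. Integrating over it gives the stronger bound $Z_{t^*}(0)\ge e^{-\mathcal E_0}Z_1(0)$. By continuity, $t^*=0$, and hence
$$Z_0(0)\ge e^{-\mathcal E_0}Z_1(0).\tag{10}$$

It remains to remove the noise $\sigma\xi$. For every $x$, the ratio of $\mathbb Ee^{-G(x+\sigma\xi)}$ to $e^{-G(x)}$, and its reciprocal, are at most
$$\mathbb Ee^{\beta\sigma\|\xi\|_\infty}\le2d\,e^{\beta^2\sigma^2/2}.$$
The two parts of the theorem follow from (7) and (10), with $\mathcal E=\mathcal E_0+2\ln(2d)+\beta^2\sigma^2=O(\beta^5L^{11})$. □

## Elections over Mallows Voters

### The Mallows Model

In the model of Mallows (1957), a voter has a *center* ranking and a *dispersion* $\phi$. The probability of a ranking is proportional to $\phi$ raised to the number of pairs on which it disagrees with the center.

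Equivalently, the ranking is built from the top by repeatedly choosing the $j$th remaining candidate of the center with probability proportional to $\phi^{j-1}$. A step chooses a given $j$ with probability at least $(1-\phi)\phi^{j-1}$, and chooses some $j>j_0$ with probability at most $\phi^{j_0}$. After each step, the remaining candidates follow a Mallows model. The same description applies from the bottom.

### Approximations for Mallows Profiles

**Theorem 6.** *Fix a rational $\phi\in(0,1)$ and a pure almost-constant rule $r$. Consider the probability that $c$ is a winner, for independent Mallows voters with dispersion $\phi$ and given centers.*

1. *If no score exceeds the common score, it has a quasi-polynomial approximation scheme.*
2. *If $r$ is $k$-approval, it has an FPRAS.*
3. *If at least two distinct scores exceed the common score, it is NP-hard to approximate within relative error $1/4$.*

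Part 1 is case 2 of Corollary 1, with $h=O(1)$.

Part 2 is a direct consequence of Chen and Liu (2026, Corollary C.21), and we include it for comparison. They give an FPRAS for the total weight of nonnegative integer matrices with prescribed row sums, column sums and entry bounds, where each entry contributes a factor from an explicit log-concave table with interval support. A Mallows voter approves a $k$-set $S$ with probability proportional to $\prod_{x\in S}\phi^{\mathrm{pos}(x)}$, where positions refer to its center. For each possible score $t$ of $c$, use one $0/1$ row of sum $k$ per voter, with these weights. Add an unweighted slack row of sum $mt-nk$ whose entry for $c$ is zero, and require all column sums to be $t$. Summing over $t\ge nk/m$ and normalizing gives $P_0$.

*Proof of part 3.* Subtract the common score from all scores. Let $k$ be the number of positive entries and $a_1$ the largest. Let $a<b$ be the two smallest positive values, and let $k'$ be the number of entries greater than $a$. Put $q=\lceil b/a\rceil\ge2$ and $\tau=qaa_1$. Note that $b\le qa<a+b$.

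**A list problem.** Each voter has a list of candidates and must give its $k$ positive scores to distinct members of that list. The question is whether this can be done so that no candidate receives more than $\tau$. We show NP-hardness with three gadgets, where $S$ is a nonempty set of candidates.

- A *small job on $S$* is a list consisting of $S$ and $k-1$ fresh candidates. It must give at least $a$ to a member of $S$. It can give exactly $a$ to any chosen member and nothing to the others.
- To give a candidate $x$ *capacity* $ja$, add $\tau/a-j$ small jobs on $\{x\}$.
- A *big job on $S$* is a list consisting of $S$, $k'-1$ fresh candidates, and $k-k'$ fresh candidates of capacity $a$. It must give at least $b$ to a member of $S$. It can give exactly $b$ to any chosen member and nothing to the others.

Following Lenstra, Shmoys, and Tardos (1990), we reduce from $(q+1)$-dimensional matching. The instance has disjoint sets $U_0,\dots,U_q$ of equal size and a family of tuples in which every element occurs. Create a candidate of capacity $qa$ for each tuple. For each element of $U_0$ that lies in $j$ tuples, create $j-1$ big jobs on those tuples. For every other element, create one small job on the tuples containing it.

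A tuple that takes a big job can take no other job. So the big jobs leave exactly one tuple for each element of $U_0$. The small jobs fit precisely when these remaining tuples cover all other elements, that is, when they form a perfect matching. Hence the list problem is NP-hard.

**The election.** Take a list instance with $n_0$ lists, each of length at most $\ell$. Let $B$ and $J$ be parameters. Use $M=2B\tau$ disjoint copies of the instance, together with $B$ *blockers*, $2J$ *dummies*, and $c$. The center of a list voter is
$$\text{its list}\succ\text{blockers}\succ\text{all other non-dummies except }c\succ J\text{ dummies}\succ c\succ J\text{ dummies}.$$
Add $qa$ voters, each with a center that starts with $c$, continues with $k-1$ fresh candidates, and ends with all dummies. The number of voters is $n\le M(n_0+1)$. Put $p=(1-\phi)^{2K}\phi^{K\ell}$.

Suppose the list instance has a solution. With probability at least $p$, a given list voter assigns its positive scores according to that solution and gives all negative scores to dummies. With probability at least $p$, an additional voter assigns its scores as in its center. If all voters behave in this way, then $c$ has $\tau$ points and wins. Hence $P_0\ge p^n$.

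Suppose there is no solution. Call a profile *exceptional* if a list voter gives $c$ a positive score, or if some non-dummy receives a negative score. This has probability at most $2nK\phi^{J-K}$.

If $c$ wins in a non-exceptional profile, then every non-dummy receives at most $\tau$ points in positive scores. Every copy must then contain a voter who gives a positive score outside its list. The blockers absorb at most $B\tau=M/2$ such scores. So at least $M/2$ list voters give a positive score to a candidate beyond position $B$ of their centers. Each does so with probability at most $k\phi^{B-k}$. If this number is below $1$, a union bound over sets of voters gives
$$P_0\le2nK\phi^{J-K}+2^n\big(k\phi^{B-k}\big)^{M/2}.$$
Choosing first $B=O(n_0\ell)$ and then $J=O(n\ell)$ large enough makes the right side at most $p^n/4$. The construction has polynomial size, and relative error $1/4$ distinguishes the two cases. □

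By Lemma 1, these hard instances are $\kappa$-conditioned with $\log\kappa=O(m+\log n)$. The dependence on $\kappa$ in Theorem 3 therefore cannot be reduced to $\exp((\log\kappa)^{o(1)})$, unless NP has randomized algorithms of time $2^{N^{o(1)}}$ on inputs of length $N$.

## Conclusions

We gave a multiplicative approximation of the probability of being a winner for independent voters under every pure almost-constant scoring rule. It runs in quasi-polynomial time under inverse-polynomial uniform noise, and more generally whenever the condition number is quasi-polynomial. The hardness result for Mallows voters shows that full support alone is not enough.

Three questions remain open. The first is whether the running time can be made polynomial in $nm\kappa$. The second is whether a similar result holds for Borda, whose outcomes have unbounded Euclidean diameter even after the scores are scaled to $[0,1]$. The third concerns Mallows voters with fixed dispersion under the rules that Theorem 6 omits. These have exactly one value above the common score and at least one below it, as in $(2,1,\dots,1,0)$.
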